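# Decision-dependent information discovery with few queries: a parameterized approximation scheme for matroids and its limits

Claude

*Autonomous unpublished manuscript*

**Keywords :** *robust optimization, decision-dependent information discovery, parameterized complexity, matroids, approximation schemes.*

## 1 Introduction

In robust optimization with Decision-Dependent Information Discovery (DDID), a planner measures a few uncertain coefficients before committing to a solution. The model is due to [15], and exact algorithms for cost uncertainty appear in [11, 13]. Its complexity has mostly been studied on the selection problem, with a discrete budget in [3] and with a continuous budget on the costs in [2].

For a single robust cardinality constraint, Chen and Poss [4] announce that the selection case is NP-hard. They also show that the selection, spanning tree, shortest path and assignment cases are polynomial for each fixed number $q$ of queries. Their algorithm tries all $\binom nq$ query sets, so the exponent of its running time grows with $q$. We determine whether this can be avoided for each of the four problems, both exactly and within a factor arbitrarily close to one.

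We identify binary vectors with their supports and write $x(T)=\sum_{i\in T}x_i$.

**Definition 1** *An instance $I$ of DDID-$\Pi$ consists of the feasible set $\emptyset\ne\mathcal Y\subseteq\{0,1\}^n$ of an instance of $\Pi$, costs $c\in\mathbb Z^n_{\ge0}$, an integer $b$, a rational budget $\Gamma\ge0$ and a number $q\in[n]$. Let*
$$\Xi=\{\xi\in[0,1]^n\mid \xi([n])\le\Gamma\},\qquad \Xi(Q,\mu)=\{\xi\in\Xi\mid \xi_i=\mu_i,\ \forall i\in Q\},$$
*and $\mathcal Q=\{Q\subseteq[n]\mid |Q|=q\}$. The problem is*
$$\mathrm{OPT}=\min_{Q\in\mathcal Q}\Phi(Q),\qquad \Phi(Q)=\max_{\mu\in\Xi}\ \min_{y\in\mathcal Y}\left\{c(y)\;\middle|\;\xi(y)\le b,\ \forall \xi\in\Xi(Q,\mu)\right\},\tag{DDID-$\Pi$}$$
*where $\min\emptyset=+\infty$.*

Throughout, all solutions have the same cardinality $p$, and $z^0=\min_{y\in\mathcal Y}c(y)$ is the nominal optimum. An algorithm is *fixed-parameter* if it runs in time $\psi(q)|I|^{O(1)}$ for a computable function $\psi$. A W[1]-hard problem has no such algorithm unless FPT = W[1]. ETH denotes the Exponential Time Hypothesis.

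### 1.1 Our contributions

Our main result removes $q$ from the exponent for every matroid, at the price of an arbitrarily small loss in cost. The algorithm makes exactly $q$ queries and does not relax the robust constraint. Its error is measured against $\mathrm{OPT}-z^0$, which may be much smaller than OPT.

**Theorem 1** *Let $\mathcal Y$ be the set of bases of a matroid given by an independence oracle, and let $\varepsilon\in(0,1]$ be rational. A set $Q\in\mathcal Q$ with*
$$\Phi(Q)-z^0\le(1+\varepsilon)(\mathrm{OPT}-z^0)$$
*can be computed deterministically in time $(2q/\varepsilon)^{O(q^3)}|I|^{O(1)}$.*

In particular, feasibility is decided exactly in fixed-parameter time. The next theorem shows that neither the superpolynomial dependence on $q$ nor the error can be removed.

**Theorem 2** *Consider DDID-SpanningTree on multigraphs.*

*(i) When $q$ is part of the input, deciding whether $\mathrm{OPT}<+\infty$ is NP-hard, even for $c=0$.*

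*(ii) Computing OPT is W[1]-hard with parameter $q$, even on graphs of treewidth two. Under ETH, it cannot be done in time $\psi(q)|I|^{o(q)}$.*

Finally, the scheme extends neither to paths nor to the intersection of two matroids.

**Theorem 3** *There is a constant $\varepsilon_0>0$ such that approximating DDID-ShortestPath or DDID-Assignment within $1+\varepsilon_0$ is W[1]-hard with parameter $q$. Under ETH, it cannot be done in time $\psi(q)|I|^{o(q/\log q)}$. This holds with costs bounded by an absolute constant. For paths, it holds with $b=1$ on acyclic graphs whose $s$–$t$ paths all have 13 arcs.*

Together with Example 1, these results separate the four problems of [4] into three classes with respect to the parameter $q$.

| Nominal problem | Exact solution | Factor $1+\varepsilon$ |
|---|---|---|
| Selection | fixed-parameter | fixed-parameter |
| Spanning tree, matroids | W[1]-hard | fixed-parameter for every $\varepsilon$ |
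| Shortest path, assignment | W[1]-hard | W[1]-hard for $\varepsilon\le\varepsilon_0$ |

The method also gives approximation schemes on matroids for the discrete budget of [3] and for the equal-deviation cost model of [2] (Corollary 1).

The closest algorithmic results concern other matroid problems. The fixed-parameter algorithms for fault-tolerant bases in [1], and for explicit failure scenarios in [9], include the rank in the parameter. The algorithm for diverse bases in [6] allows any rank but does not bound the cost of the bases. Here the rank and the number of distinct costs are unbounded, and several cheap bases must contain or avoid overlapping parts of one unknown set. Our key step, Lemma 3, turns each such condition into the avoidance of a flat of rank less than $q$ in an auxiliary matroid. We then apply the branching procedure of Huang and Ward [8].

## 2 Reformulation of $\Phi(Q)$

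Let $\alpha=p-b$ and $\beta=\Gamma-b$. The extra costs of containing and of avoiding a set $T$ are
$$f^+(T)=\min\{c(y)\mid y\in\mathcal Y,\ T\subseteq y\}-z^0,\qquad f^-(T)=\min\{c(y)\mid y\in\mathcal Y,\ T\cap y=\emptyset\}-z^0 .$$
A *requirement* on $Q$ is a pair $(\sigma,T)$ with $\sigma\in\{+,-\}$ and $T\subseteq Q$. Its *value* is $f^\sigma(T)$, and its half-space in $\mathbb R^Q$ is
$$H^+(T)=\{\mu\mid |T|-\mu(T)\ge\alpha\}\quad\text{or}\quad H^-(T)=\{\mu\mid \mu(T)\ge\beta\}.$$

The next lemma starts from the disjunction in [4, Lemma 1]. Its last assertion is analogous to the dimension bounds for K-adaptability in [7].

**Lemma 1** *For $R\ge0$, we have $\Phi(Q)\le z^0+R$ if and only if the half-spaces of the requirements of value at most $R$ cover $[0,1]^Q$. In that case, at most $q+1$ of them already cover it.*

**Proof :** The adversary reveals some $\mu\in[0,1]^Q$ with $\mu(Q)\le\Gamma$. The largest value of $\xi(y)$ is then
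$$\mu(y\cap Q)+\min\{|y\setminus Q|,\ \Gamma-\mu(Q)\}.\tag{1}$$
Since $|y|=p$, solution $y$ is feasible if and only if $\mu\in H^+(y\cap Q)\cup H^-(Q\setminus y)$. Within the cube, both half-spaces grow with $T$. Hence $\Phi(Q)\le z^0+R$ if and only if every point of the cube with $\mu(Q)\le\Gamma$ is covered.

Suppose that a point $\mu$ of the cube with $\mu(Q)>\Gamma$ is not covered. Choose $0\le\mu'\le\mu$ with $\mu'(Q)=\Gamma$. Every $y$ of cost at most $z^0+R$ satisfies $\mu'(Q\setminus y)\le\mu(Q\setminus y)<\beta$. Thus $\mu'(y\cap Q)>b$, and $y$ is infeasible under $\mu'$. So $\mu'$ is not covered either, which proves the equivalence.

The last assertion is Helly's theorem for the convex sets $[0,1]^Q\setminus H^\sigma(T)$. □

**Remark 1** *Coverage is tested by maximizing the smallest violation, a linear program with $q+1$ variables and $O(2^q)$ constraints. Trying each requirement value for $R$ yields $\Phi(Q)$ in time $2^{O(q)}|I|^{O(1)}$, provided that $f^+$ and $f^-$ are computable in polynomial time. For matroids, the greedy algorithm computes them.*

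## 3 Fixed-parameter approximation for matroids

Let $M$ be a matroid on $[n]$ with rank function $r$ and closure operator $\operatorname{cl}$; see [12] for background. We abbreviate $T\cup\{e\}$ and $T\setminus\{e\}$ to $T+e$ and $T-e$.

For $w\in\mathbb Z^n$, define $f^+_w$ and $f^-_w$ as above with $w$ in place of $c$. Let $E_{<\ell}$ and $E_{=\ell}$ be the sets of items of weight less than $\ell$ and equal to $\ell$. The function $f^-_w$ of $M$ is the function $f^+_{-w}$ of the dual matroid $M^*$, so statements about $f^+$ have counterparts for $f^-$.

### 3.1 A small set of candidate items

**Lemma 2** *Fix an order of the items by non-decreasing weight. Let $T$ be independent and $e\notin\operatorname{cl}(T)$. Let $i$ be the first item such that $T$ and the items up to $i$ span $e$. Then*
$$f_w^+(T+e)-f_w^+(T)=w_e-w_i.$$
*Consequently, for every independent $T$, every $e\notin T$ and every $\delta\ge0$,*
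$$f_w^+(T+e)\le f_w^+(T)+\delta\iff e\notin\operatorname{cl}(T\cup E_{<w_e-\delta}).\tag{2}$$

**Proof :** Let $y$ be the greedy basis of $M/T$. Running the greedy algorithm with $e$ moved to the front gives a cheapest basis of $M/T$ containing $e$. By the exchange property of the closure, both runs make the same decisions before $i$. The first run accepts $i$. The second rejects it, unless $i=e$, in which case it has already been taken. From then on, both runs span the same flat. The second run therefore returns $y-i+e$, which proves the formula.

For (2), note that $i\notin E_{<w_e-\delta}$ if and only if $w_e-w_i\le\delta$. If $e\in\operatorname{cl}(T)$, both sides of (2) are false. □

The set in (2) depends on $w_e$, so the items violating (2) need not form a flat of $M$, and their rank may be large. The following construction overcomes both difficulties.

Fix an integer $L\ge0$, and let $X$ be the set of items whose weights lie in one residue class modulo $L+1$. Let $\ell_1<\ell_2<\cdots$ be the weights occurring in $X$. For $\delta\in\{0,\dots,L\}$, define a matroid on $X$ by
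$$M^+_\delta=\bigoplus_j\ \left(M/E_{<\ell_j-\delta}\right)\big|\,E_{=\ell_j}.$$
Define $M^-_\delta$ on $X$ in the same way from $M^*$ and $-w$. Independence in these matroids is tested with polynomially many oracle calls.

**Lemma 3** *For every $T\subseteq[n]$, the set $F=\{e\in X\mid e\in\operatorname{cl}(T\cup E_{<w_e-\delta})\}$ is a flat of $M^+_\delta$ of rank at most $|T|$.*

**Proof :** Put $D_j=E_{<\ell_j-\delta}$ and $F_j=F\cap E_{=\ell_j}$. The set $\operatorname{cl}(T\cup D_j)$ is a flat of $M$ containing $D_j$. Hence $F_j$ is a flat of the $j$-th summand, and $F$ is a flat of the direct sum.

Let $\rho(S)=r(S\cup T)-r(S)$. This function takes values in $[0,|T|]$ and is non-increasing by submodularity. Since $F_j\subseteq\operatorname{cl}(T\cup D_j)$, the rank of $F_j$ in its summand is
$$r(D_j\cup F_j)-r(D_j)=\rho(D_j)-\rho(D_j\cup F_j).$$
Moreover, $\ell_{j+1}-\delta>\ell_j$, so $D_j\cup F_j\subseteq D_{j+1}$. The sum of these ranks therefore telescopes to at most $\rho(D_1)\le|T|$. □

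The next lemma is the branching procedure of [8, Section 3], in the form we need.

**Lemma 4** *Given $s\ge2$ matroids $M_1,\dots,M_s$ on $X$, one can compute in time $s^{sq}(s+n)^{O(1)}$ a set $K\subseteq X$ of size at most $s^{sq}$ with the following property. If each $F_j$ is a flat of $M_j$ of rank less than $q$ and $\bigcup_jF_j\ne X$, then some item of $K$ lies outside $\bigcup_jF_j$.*

**Proof :** We grow a tree whose nodes are tuples $(J_1,\dots,J_s)$ of independent sets, starting from empty sets. At each node, we look for an item $e$ outside the closure of $J_j$ in $M_j$ for every $j$. If there is one, we add it to $K$. For each $j$ with $|J_j|<q-1$, we then create a child in which $J_j$ becomes $J_j+e$. The depth is at most $s(q-1)$, so there are at most $s^{sq}$ nodes.

Given the flats, take a deepest node with $J_j\subseteq F_j$ for all $j$. As the flats do not cover $X$, an item $e$ was chosen at this node. If $e\in F_j$, then $J_j+e$ is an independent subset of $F_j$. Thus $|J_j|<q-1$, and the $j$-th child contradicts the choice of the node. So $e$ avoids all the flats. □

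**Proposition 1** *Given $w\in\mathbb Z^n$ and integers $N\ge1$ and $L\ge0$, let*
$$\kappa=(L+1)(2L+3)^N(N+1)^{(N+1)q}.$$
*A set $K$ of at most $\kappa$ items with the following property can be computed in time polynomial in $\kappa$ and the input size. For every $Q\in\mathcal Q$ and every family of at most $N$ requirements on $Q$ with $f_w^\sigma(T)\le L$, there is an injection $\pi:Q\to K$ such that $f^\sigma_w(\pi(T))\le f^\sigma_w(T)$ for every requirement of the family.*

**Proof :** For each residue class $X$, let $M^0$ be the free matroid on $X$. Consider every sequence of $N$ matroids chosen among $M^0$ and the $2L+2$ matroids $M^\pm_\delta$. Append $M^0$ to the sequence and apply Lemma 4. Let $K$ be the union of all outputs, so $|K|\le\kappa$.

Suppose that some $e\in Q$ is not in $K$, and let $X$ be its class. For each requirement $(\sigma,T)$ of the family with $e\in T$, set
$$\delta=f^\sigma_w(T)-f^\sigma_w(T-e)\in\{0,\dots,L\}.$$
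Lemma 3, applied to $T-e$ (in the dual if $\sigma=-$), gives a flat of $M^\sigma_\delta$ of rank less than $q$. By (2), this flat does not contain $e$, and every $e'\in X$ outside it satisfies $f^\sigma_w(T-e+e')\le f^\sigma_w(T)$.

Complete these flats to a list of $N$ flats with copies of the empty flat of $M^0$. Append the flat $(Q-e)\cap X$ of $M^0$. Item $e$ avoids all $N+1$ flats, so some $e'\in K$ avoids them too. Replacing $e$ by $e'$ in $Q$ and in the requirements preserves $|Q|$ and increases no value. After at most $q$ replacements, we have $Q\subseteq K$. □

### 3.2 Proof of Theorem 1

We apply Proposition 1 to rounded costs.

**Algorithm 1:** Compute a list $\mathcal L$ of query sets, given $N$ and $\varepsilon$

1. Set $L=\lceil 2q^2/\varepsilon\rceil+q$.
2. For each $\Delta\in\{|c_i-c_j|\mid i,j\in[n]\}$, set $w=c$ if $\Delta=0$. Otherwise, set $\eta=\varepsilon\Delta/(2q)$ and $w_i=\lfloor c_i/\eta\rfloor$ for all $i$.
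3. For each resulting $w$, compute the set $K$ of Proposition 1 and add all its subsets of size $q$ to $\mathcal L$.

The list has at most $n^2\kappa^q$ members and depends on neither $b$ nor $\Gamma$.

**Proposition 2** *Let $Q\in\mathcal Q$ and $R\ge0$, and consider at most $N$ requirements on $Q$ of value at most $R$. There are $Q'\in\mathcal L$ and a bijection $\pi:Q\to Q'$ such that $f^\sigma(\pi(T))\le f^\sigma(T)+\varepsilon R$ for each of these requirements.*

**Proof :** Build each set $T$ one item at a time. By Lemma 2, its value is a sum of at most $q$ non-negative increments, each of the form $|c_i-c_j|$. Let $\Delta$ be the largest increment over all the requirements, or zero if there is none. Then $\Delta\le R$, and every value is at most $q\Delta$. If $\Delta=0$, Proposition 1 with $w=c$ gives the result.

Otherwise, consider the weights $w$ associated with $\Delta$. An order that sorts $c$ also sorts $w$, so Lemma 2 designates the same item $i$ for both vectors. Hence, for every set $S$ of at most $q$ items, the values $f^\sigma(S)$ and $f^\sigma_w(S)$ are either both infinite or satisfy
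$$|\eta f^\sigma_w(S)-f^\sigma(S)|\le q\eta .$$
In particular, each requirement has $f^\sigma_w(T)\le q\Delta/\eta+q\le L$. Proposition 1 provides $\pi$ with
$$f^\sigma(\pi(T))\le\eta f^\sigma_w(T)+q\eta\le f^\sigma(T)+2q\eta\le f^\sigma(T)+\varepsilon R.\qquad\square$$

To prove Theorem 1, run Algorithm 1 with $N=q+1$, evaluate every member of $\mathcal L$ by Remark 1, and return the best one. If $\mathrm{OPT}=+\infty$, any query set satisfies the guarantee.

Otherwise, let $Q$ be optimal and $R=\mathrm{OPT}-z^0$. By Lemma 1, at most $q+1$ requirements of value at most $R$ cover $[0,1]^Q$. Their images under the bijection of Proposition 2 have value at most $(1+\varepsilon)R$. They cover $[0,1]^{Q'}$, because $\pi$ only renames coordinates. Thus $\Phi(Q')\le z^0+(1+\varepsilon)R$. Since $\kappa=(2q/\varepsilon)^{O(q^2)}$, the running time is as claimed. □

### 3.3 Other uncertainty models

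**Corollary 1** *On matroids, the guarantee of Theorem 1 can be obtained in time $\psi(q,\varepsilon)|I|^{O(1)}$ in each of the following models.*

*(a) $\Gamma$ is an integer and $\Xi$ is replaced by $\Xi\cap\{0,1\}^n$.*

*(b) There is no robust constraint, and the cost of $y$ is the largest value of $c(y)+d\,\xi(y)$ over $\Xi(Q,\mu)$, for a common deviation $d\ge0$.*

**Proof :** We take $N=2^{q+1}$, so that Proposition 2 applies to all requirements of value at most $R=\mathrm{OPT}-z^0$ at once.

In case (a), the equivalence in Lemma 1 holds with $\{0,1\}^Q$ in place of the cube, by the same proof. Coverage is checked by enumeration, and we conclude as above.

In case (b), expression (1) shows that the value of $Q$ is
$$z^0+\max_{\mu\in[0,1]^Q,\ \mu(Q)\le\Gamma}\ \min_{T\subseteq Q}\ \min\left\{f^+(T)+d\,(p-|T|+\mu(T)),\ f^-(T)+d\,(\Gamma-\mu(T))\right\},$$
which is computed by linear programming. In every finite term, the factor multiplying $d$ is non-negative. For an optimal $Q$, the inner minimum is therefore always attained by a requirement of value at most $R$. Passing to $Q'$ increases each such term by at most $\varepsilon R$. □

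### 3.4 Example

**Example 1** *(Selection)* DDID-Selection can be solved exactly in time $2^{O(q)}|I|^{O(1)}$. Number the items by non-decreasing cost. Suppose that $Q$ contains an item $e\le p-2q$, and choose $e'\notin Q$ with $p-2q<e'\le p-q$.

For $T\subseteq Q-e$, some cheapest solution containing $T$ contains the first $p-q$ items. Hence $f^+(T+e')=f^+(T)\le f^+(T+e)$. Also $f^-(T+e')\le f^-(T+e)$, because $c_e\le c_{e'}$. By Lemma 1, replacing $e$ by $e'$ does not increase $\Phi$.

Taking complements gives the symmetric rule for $e>p+2q$. It thus suffices to evaluate the at most $\binom{4q}{q}$ query sets contained in $\{p-2q+1,\dots,p+2q\}$.

## 4 Hardness results

### 4.1 Instances with no spare query

All our reductions choose $q$ so that a feasible policy must use every query to its full extent. Fix a threshold $C$ and let $\mathcal F=\{y\in\mathcal Y\mid c(y)\le C\}$. The convexification used below is in the spirit of [11].

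**Lemma 5** *Let $[n]$ be the disjoint union of $E_0$ and $E_1$. Suppose that $|E_0\setminus y|\le h_0$ and $|y\cap E_1|\le h_1$ for all $y\in\mathcal F$. Suppose also that, for some $k>0$,*
$$0<\alpha<h_1,\qquad q=h_0+kh_1,\qquad\beta=q-k\alpha .$$
*Then $\Phi(Q)\le C$ if and only if there are $u\in\operatorname{conv}\mathcal F$ and $y'\in\mathcal F$ with*
$$y'\cap Q=\emptyset\qquad\text{and}\qquad u_i\ge1/k,\ \forall i\in Q.\tag{3}$$
*Moreover, (3) implies that $E_0\setminus y'=Q\cap E_0$ has $h_0$ items, that $u(E_1)=h_1$, and that $u$ equals $1/k$ on $Q\cap E_1$ and $0$ on $E_1\setminus Q$.*

**Proof :** We may assume $\mathcal F\neq\emptyset$. Consider the affine functions $|y\cap Q|-\mu(y\cap Q)-\alpha$ and $\mu(Q\setminus y)-\beta$, for $y\in\mathcal F$. By Lemma 1, $\Phi(Q)\le C$ if and only if their maximum is non-negative on the cube. By the minimax theorem, this holds if and only if some convex combination of them is non-negative on the cube.

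Since $\alpha,\beta>0$, such a combination uses functions of both kinds. Scale their total weights to $1$ and $t>0$, and let $u,v\in\operatorname{conv}\mathcal F$ be the corresponding averages of solutions. Minimizing over the cube, the condition becomes
$$\sum_{i\in Q}\min\{u_i,\ t(1-v_i)\}\ \ge\ \alpha+t\beta=tq+\alpha(1-kt).\tag{4}$$
If (3) holds, then so does (4), with $v=y'$ and $t=1/k$.

Conversely, the left-hand side of (4) is at most $tq$, so $kt\ge1$. It is also at most $h_1+th_0$, which gives $(h_1-\alpha)(1-kt)\ge0$. Therefore $t=1/k$, and every term of the sum equals $t$. So $u_i\ge1/k$ and $v_i=0$ on $Q$. Any solution with positive weight in $v$ can serve as $y'$.

Finally, (3) gives $|Q\cap E_0|\le|E_0\setminus y'|\le h_0$ and $|Q\cap E_1|\le k\,u(E_1)\le kh_1$. Since $q=h_0+kh_1$, all these inequalities are equalities. □

Below, we specify $h_0,h_1,k$ and $\alpha$. They determine $q$, $b=p-\alpha$ and $\Gamma=b+q-k\alpha$, which are always integers.

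### 4.2 Proof of Theorem 2

**Part (i).** We adapt the classical reduction from Hamiltonian cycle to two-edge-connected spanning subgraphs, recalled in [1]. Given a connected graph on $\nu\ge3$ vertices, glue two copies of it at one vertex and double every edge. Take
$$c=0,\quad C=0,\quad E_0=\emptyset,\quad h_0=0,\quad h_1=p=2(\nu-1),\quad k=\frac{\nu}{\nu-1},\quad \alpha=\nu-1 .$$

Under (3), the vector $u$ has total mass $\nu-1$ on each copy, so $Q$ has $\nu$ edges in each copy. These edges connect the copy and contain no bridge, since $u<1$ on $Q$. They thus form a Hamiltonian cycle.

Conversely, let $Q$ consist of one Hamiltonian cycle in each copy. The average of the spanning trees contained in $Q$ and a tree made of twin edges satisfy (3). □

**Part (ii).** Given lists $Z_2,\dots,Z_m$ of non-negative integers and a target $\tau\ge0$, we ask whether one can pick an integer from each list with sum $\tau$. This is the multi-list form of subset sum with a prescribed number of terms. It is W[1]-hard with parameter $m$ [5], and under ETH it has no $\psi(m)|I|^{o(m)}$ algorithm [14].

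Let $\Lambda=1+\sum_i\max Z_i$. Put $X_1=\{-(m-1)\Lambda-\tau\}$ and $X_i=\{\Lambda+z\mid z\in Z_i\}$ for $i\ge2$. If $x_i\in X_i$ and $s_i\in\{-1,0,1\}$ satisfy
$$x_1+\sum_{i\ge2}s_ix_i=0,\tag{5}$$
then all $s_i$ equal $1$, since otherwise $\sum_{i\ge2}s_ix_i<(m-1)\Lambda$. Hence (5) is solvable exactly for yes-instances.

*Construction.* Let $\bar x$ be the largest absolute value in the lists $X_i$, and set
$$U=2m\bar x+1,\qquad h=2m+2,\qquad W=3mhU+1.$$
The graph consists of the following blocks, glued at one vertex. It has treewidth two.

- For each $i\in[m]$, two vertices are joined by an edge $d_i$ of cost $4U$ and by an edge $e_i$ of cost $W+U$. For each $x\in X_i$, they are also joined by a path of two edges $d_{ix}$ and $e_{ix}$, of costs $U+2x$ and $W+2U+x$.
- There are $3m+5$ pairs of parallel edges. One edge of each pair costs $0$. The other costs $W-3mU$ in the first pair, $W-mU$ in the second, and $W$ in the remaining $3m+3$ *neutral* pairs.

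The edges $d_i$, the edges $d_{ix}$ and the zero-cost edges form a spanning tree $E_0$. Every spanning tree arises from $E_0$ by disjoint exchanges of the following kinds. Each exchange adds $W$ plus a *price* to the cost.

| Exchange | Price |
|---|---|
| $e_i$ replaces $d_i$ | $-3U$ |
| $e_{ix}$ replaces $d_i$ | $-2U+x$ |
| $e_{ix}$ replaces $d_{ix}$ | $U-x$ |
| first, second or neutral pair | $-3mU$, $-mU$ or $0$ |

Set $C=c(E_0)+hW-3mU$. All prices are at least $-3mU$, and $(h+1)(W-3mU)>hW-3mU$. So trees in $\mathcal F$ make at most $h$ exchanges. We apply Lemma 5 with $h_0=h_1=h$, $k=3/2$ and $\alpha=2$, which gives $q=5m+5$.

*From a solution to a query set.* Suppose that $\sum_ix_i=0$ with $x_i\in X_i$. Split the neutral pairs into groups $G_1,G_2,G_3$ of sizes $m+1$, $1$ and $2m+1$. Define four trees by their exchanges.

- In $y^1$, each $e_{ix_i}$ replaces $d_i$, and the second pair and $G_1$ are exchanged.
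- In $y^2$, each $e_i$ replaces $d_i$, each $e_{ix_i}$ replaces $d_{ix_i}$, and the second pair and $G_2$ are exchanged.
- In $y^3$, each $e_i$ replaces $d_i$, and $G_1$ and $G_2$ are exchanged.
- In $y'$, the first pair and $G_3$ are exchanged.

Each tree makes $h$ exchanges of total price $-3mU$, so it costs $C$. Let $Q$ consist of the $3m+3$ edges entering $y^1$, $y^2$ or $y^3$, and of the $2m+2$ edges of $E_0\setminus y'$. Each edge of $Q$ lies in at least two of $y^1,y^2,y^3$, and none lies in $y'$. So (3) holds with $u=(y^1+y^2+y^3)/3$.

*From a query set to a solution.* Suppose that (3) holds. View $\frac32u+y'$ as a mixture of trees of $\mathcal F$ of total mass $5/2$. By Lemma 5, each of these trees makes exactly $h$ exchanges, so its total price is at most $-3mU$. Also, each edge of $E_1$ has mass $0$ or $1$.

Each $d_i$ is absent with mass at most $3/2$. Indeed, if $d_i\notin Q$, then $d_i\in y'$. If $d_i\in Q$, then it is absent from $\frac32u$ with mass at most $1/2$.

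Fix a block $i\in[m]$. Let $\gamma\in\{0,1\}$ be the mass of $e_i$, and let $s$ be the number of edges $e_{ix}$ of mass $1$. For each such edge, let $r_x\in[0,1]$ be the mass with which it replaces $d_i$. Then $\gamma+\sum_xr_x\le3/2$, and the total price of the block in the mixture is
$$P_i=-3U\Big(\gamma+\sum_xr_x\Big)+sU+\sum_x(2r_x-1)x .$$
There are three cases.

- If $s\ge2$, then $P_i\ge-\frac92U+2(U-\bar x)>-\frac72U$.
- If $\gamma+s\le1$, then $P_i\ge-3U$.
- If $\gamma=s=1$, then $r_x\le\frac12$ and $P_i=-\frac72U+(1-2r_x)(\frac32U-x)$.

Thus $P_i\ge-\frac72U$, with equality only if $\gamma=s=1$ and $r_x=\frac12$. The pairs contribute at least $-4mU$. The total price is therefore at least $-\frac{15}2mU=\frac52(-3mU)$, and equality must hold throughout.

Consequently, every tree of the mixture has price exactly $-3mU$. Each block $i$ uses a single edge $e_{ix_i}$, and in some tree $e_{1x_1}$ replaces $d_1$. Modulo $U$, the price of this tree has the form $x_1+\sum_{i\ge2}s_ix_i$ with $s_i\in\{-1,0,1\}$. This number is a multiple of $U$ and has absolute value less than $U$, so (5) holds.

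The reduction is polynomial and $q=5m+5$, which proves both claims. □

### 4.3 Proof of Theorem 3

We reduce from binary constraint satisfaction over a finite domain $D$ with $|D|\ge2$. With $k$ constraints, this problem is W[1]-hard, and under ETH it has no $\psi(k)|I|^{o(k/\log k)}$ algorithm [10].

We may assume that the constraint graph is simple, bipartite and 3-regular. To see this, replace each variable by a path of copies linked by equalities, with one copy per incident constraint. Subdivide every edge, putting an equality on one half. Then, three times, add a copy of the graph and join each vertex of degree less than three to its twin, with trivial constraints on all new edges. This multiplies $k$ by at most a constant.

The reduction needs a gadget of constant size. Let $\Theta=\mathbb Z_3\times\{0,1\}$ be a set of six *types*. Partition the 15 pairs of types into perfect matchings $\mathcal P_1,\dots,\mathcal P_5$, with
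$$\mathcal P_5=\big\{\{(j,1),(j+1,0)\}\mid j\in\mathbb Z_3\big\}.$$
A *transversal* consists of one pair from each matching. The five pairs containing a type $\theta$ form a transversal, called the *star* of $\theta$.

**Lemma 6** *There is a positive integer $C$ with the following property. For every $\gamma\in\{0,\dots,20\}^\Theta$, there are non-negative integer weights $\omega$ on the pairs such that, for every transversal $S$ and every $g\in\{0,\dots,20\}$, we have $\omega(S)+20g=C$ if and only if $S$ is the star of some $\theta$ and $g=\gamma_\theta$.*

**Proof :** Consider the rational space of weightings that vanish on all stars. Suppose that they all vanish on a transversal $S$. Then the incidence vector of $S$ is a linear combination of those of the stars. So there is $\lambda\in\mathbb Q^\Theta$ such that $\lambda_\theta+\lambda_{\theta'}$ is $1$ on the pairs of $S$ and $0$ on the others.

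Summing over $\mathcal P_1$ gives $\sum_\theta\lambda_\theta=1$. As all pairwise sums are integers, the entries are either all integers or all in $\frac12+\mathbb Z$. Sort them as $\lambda_1\ge\dots\ge\lambda_6$. We have $\lambda_5+\lambda_6\ge0$, so $\lambda_5\ge0$. In the half-integral case, the total would then be at least $2$, which is impossible. In the integral case, $\lambda_1+\lambda_2\le1$ forces $\lambda=(1,0,\dots,0)$. Hence $S$ is a star.

A rational vector space is not a finite union of proper subspaces. There is thus a fixed integer weighting $\omega^0$ that vanishes on the stars and on no other transversal. Put
$$\omega^1(\{\theta,\theta'\})=\gamma(\Theta)-5(\gamma_\theta+\gamma_{\theta'}).$$
The star of $\theta$ has $\omega^1$-weight $-20\gamma_\theta$. Also $|\omega^1|\le200$, so $|\omega^1(S)+20g|\le1400$ for all $S$ and $g$. We conclude by taking $\omega=2000\,\omega^0+\omega^1+\omega_*$, where $\omega_*=2000\|\omega^0\|_\infty+200$ and $C=5\omega_*$. □

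*Construction.* Let $V$ and $V'$ be the sides of the constraint graph, so $k=3|V|=3|V'|$. Properly colour its edges with $\mathbb Z_3$, using Kőnig's theorem. For $a\in V$, let $a_j$ be its neighbour along colour $j$.

Greedily choose $\chi:V'\to\{0,\dots,6\}$ so that vertices with a common neighbour get different values. Set $g(a',j)=3\chi(a')+j$ for $j\in\{0,1,2\}$. For $a\in V$, let $\omega_a$ be given by Lemma 6 with $\gamma_{(j,\sigma)}=g(a_j,j+\sigma)$, where $j+\sigma$ is taken modulo 3.

The digraph has the following arcs. Costs are zero unless stated otherwise.

1. For $a\in V$, put $a^0=s$. For $l\in[5]$ and $P\in\mathcal P_l$, there is an arc $a^{l-1}\to(a,P)$ of cost $\omega_a(P)$. If $l\le4$, there is also an arc $(a,P)\to a^l$.
2. For $a\in V$, $P\in\mathcal P_5$ and $x\in D$, there is an arc $(a,P)\to[a,x]$.
3. There is a *middle* arc $[a,x]\to[a',x']$ whenever $(x,x')$ satisfies the constraint on the edge $aa'$.
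4. For $a'\in V'$, $x'\in D$ and $j\in\mathbb Z_3$, there is an arc $[a',x']\to(a',j)$. Each *exit* $(a',j)$ has an arc to $t$ of cost $20g(a',j)$.
5. A separate $s$–$t$ path $y^0$ has 13 arcs and total cost $C$.

Every $s$–$t$ path has 13 arcs, and there are polynomially many such paths. The nine exits belonging to the neighbours of $a$ have distinct values of $g$. By Lemma 6, a path through the gadget of $a$ costs exactly $C$ if and only if, for some $\theta=(j,\sigma)$, it follows the star of $\theta$ and uses the exit $(a_j,j+\sigma)$. We say that such a path has *label* $(a,\theta)$.

There are $2k$ labels. Each vertex $(a,P)$ and each exit belongs to exactly two of them. It follows that the costs of all arcs of the digraph sum to $(k+1)C$.

We apply Lemma 5 with $E_0=\emptyset$, $h_0=0$, $h_1=13$, $\alpha=12$ and this value of $k$. Thus $b=1$, $\Gamma=k+1$ and $q=13k$.

*From an assignment to a query set.* Given a satisfying assignment, take for each label the path through the assigned values. Every arc used by these $2k$ paths is used exactly twice. Their union $Q$ therefore has $13k$ arcs, and their average $u$ satisfies (3) with $y'=y^0$.

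*From a query set to an assignment.* Under (3), the vector $ku+y'$ is a binary $s$–$t$ flow of value $k+1$. It is also a mixture of paths of cost at most $C$.

Vertex $s$ has exactly $k+1$ outgoing arcs, and $t$ has exactly $k+1$ incoming arcs, so all of these carry flow. Each gadget receives three units, so all arcs of item 1 carry flow as well. The flow therefore costs $(k+1)C$, and every path of the mixture costs exactly $C$. In particular, every such path other than $y^0$ has a label.

For fixed $a$, the masses of any two distinct labels $(a,\theta)$ and $(a,\theta')$ sum to $1$, the flow through $(a,\{\theta,\theta'\})$. Hence all labels have mass $1/2$.

Each vertex $(a,P)$ with $P\in\mathcal P_5$ sends its unit of flow to a single vertex $[a,x(a,P)]$. Each exit $(a',j)$ receives its unit from a single vertex $[a',x(a',j)]$. So each label corresponds to a single path of the mixture.

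The only paths going from $a$ to $a_j$ have labels $(a,(j,0))$ and $(a,(j,1))$. Each has mass $1/2$ and the flow is integral, so they use the same middle arc. These paths come through the pairs $\{(j-1,1),(j,0)\}$ and $\{(j,1),(j+1,0)\}$, and they continue to the exits $(a_j,j)$ and $(a_j,j+1)$. Letting $a$ and $j$ vary shows that $x(a,\cdot)$ and $x(a',\cdot)$ are constant for all $a\in V$ and $a'\in V'$. The middle arcs certify that these values satisfy every constraint.

We have shown that $\mathrm{OPT}\le C$ for satisfiable instances and $\mathrm{OPT}\ge C+1$ otherwise. By Remark 1, an approximation within $1+\varepsilon_0$, with $\varepsilon_0=1/(2C)$, distinguishes the two cases. Since $q=13k$, the claims on shortest paths follow.

*Assignments.* Split each vertex $v\notin\{s,t\}$ into $v^{\rm out}$ and $v^{\rm in}$, joined by an edge of cost zero. Let $E_0$ be the set of these edges. Keep only $s^{\rm out}$ and $t^{\rm in}$ for the terminals, and turn each arc $v\to v'$ into an edge between $v^{\rm out}$ and $v'^{\rm in}$. As the digraph is acyclic, the perfect matchings of this bipartite graph correspond to the $s$–$t$ paths, with equal costs.

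Apply Lemma 5 with $h_0=12$, $h_1=13$, $\alpha=12$ and the same $k$, so $q=13k+12$. For a satisfiable instance, add to the previous set $Q$ the 12 edges of $E_0$ at the inner vertices of $y^0$. Then (3) holds. Conversely, under (3), the restriction of $ku+y'$ to $E_1$ is again a binary flow of value $k+1$, and the argument above applies unchanged. This proves Theorem 3. □

**Remark 2** *Take as $\mathcal Y$ the explicit list of the paths of cost at most $C$ in this construction, and set all costs to zero. Deciding whether $\mathrm{OPT}<+\infty$ is then W[1]-hard. The hypothesis of [4, Theorem 2], that the cardinality-constrained nominal problem is polynomial, holds trivially for explicit lists. Unless FPT = W[1], that hypothesis therefore yields no fixed-parameter approximation of any ratio. We leave open whether shortest paths and assignments admit fixed-parameter approximations within some larger constant.*
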